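\documentclass[runningheads]{llncs}
\usepackage{amssymb}
\usepackage{mathtools}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}
\title{A Short Proof and a Sharp Correction of a Complexity Estimate for Saddle Point Problems with H\"older Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Saddle Point Problems with H\"older Gradients}
\institute{}
\maketitle

\begin{abstract}
This note revisits the main theorem of Titov, Stonyakin, Alkousa and Gasnikov on the nested Fast Gradient Method for strongly convex-concave saddle point problems with H\"older exponent $\nu\in[0,1]$. The theorem asserts an inexact model for the max-function, a small duality gap, and a bound on the number of iterations. We show that the printed bound is false for every $\nu<1$, so the theorem cannot be proved as it stands. It becomes true when the exponent $1/2$ of the outer condition number is replaced by $1/(1+\nu)$, and no smaller exponent is possible for this scheme. We derive the corrected theorem from two elementary lemmas, with the original model constants and without any external convergence result. For $\nu=1$ it gives the original estimate.
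\end{abstract}

\section*{Introduction}

Zero-sum games and Lagrangian formulations of constrained problems lead to saddle point problems
\begin{equation}\label{main}
\min_{x\in Q_x}\max_{y\in Q_y} f(x,y).
\end{equation}
A pair $(\tilde x,\tilde y)\in Q_x\times Q_y$ is an \emph{$\varepsilon$-solution} of \eqref{main} if
\begin{equation}\label{gap}
\max_{y\in Q_y} f(\tilde x,y)-\min_{x\in Q_x} f(x,\tilde y)\le\varepsilon .
\end{equation}
When $f$ is $(\mu_x,\mu_y)$-strongly convex-concave, one can minimize $g(x)=\max_y f(x,y)$ by the Fast Gradient Method, solving the inner maximization approximately at each step. For smooth $f$ this scheme was studied in \cite{ST}.

Titov, Stonyakin, Alkousa and Gasnikov \cite{TSAG} applied it under the H\"older conditions \eqref{Lxx}--\eqref{Lyy} below. Let $D$ and $R$ bound the diameters of $Q_x$ and $Q_y$, and put
\begin{equation}\label{Ldef}
L(t)=\tilde L\left(\frac{\tilde L(1-\nu)}{2t}\right)^{1-\nu},\qquad
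\tilde L=L_{xy}\left(\frac{2L_{xy}}{\mu_y}\right)^{\frac{\nu}{2-\nu}}+L_{xx}D^{\frac{\nu-\nu^2}{2-\nu}},
\end{equation}
with the convention $0^0=1$. Their main result \cite[Theorem 1]{TSAG} states\footnote{We refer throughout to the revised version of \cite{TSAG}, in which a misprint in $L$ was corrected.} that $g$ has an inexact $(\delta,L,\mu_x)$-model and that the scheme finds an $\varepsilon$-solution in
\begin{equation}\label{printed}
\mathcal O\left(\sqrt{\frac{L(\varepsilon)}{\mu_x}}\cdot\sqrt{\frac{L_{yy}}{\mu_y}}\cdot
\log\frac{2L_{yy}R^2}{\varepsilon}\cdot\log\frac{2L(\varepsilon)D^2}{\varepsilon}\right)
\end{equation}
iterations.

Our aim is a simple proof of this theorem, but the statement first needs a correction: \emph{estimate \eqref{printed} is false for every $\nu<1$}. The argument in \cite{TSAG} requires a model error $\delta_0\le\varepsilon/\bigl(4(1+\sqrt{L/\mu_x})\bigr)$. A model with this error has the constant $L=L(\delta_0)$, whereas the iterations are counted with $L(\varepsilon)$. The correct count is
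\begin{equation}\label{correct}
\mathcal O\left(\left(\frac{L(\varepsilon)}{\mu_x}\right)^{\frac1{1+\nu}}\cdot\sqrt{\frac{L_{yy}}{\mu_y}}\cdot
\log\frac{2L_{yy}R^2}{\varepsilon}\cdot\log\frac{2L(\varepsilon)D^2}{\varepsilon}\right).
\end{equation}

The argument in \cite{TSAG} shows that the inner maximizer is H\"older continuous, differentiates $g$, shows that $\nabla g$ is H\"older continuous, and converts this into a model. It then quotes convergence theorems for the two loops. These bound $g(x^k)-\min g$, and the passage to \eqref{gap} is not given. We instead bound $f(x,y)$ for all $y$ at once, so that neither the regularity of the maximizer nor the differentiability of $g$ is needed. One recursion, obtained by adding two inequalities, then handles the inner loop, the outer loop and the duality gap.

The tools have well-known sources. Inexact oracles, the treatment of H\"older smoothness as inexact smoothness, and the error term in Lemma~\ref{fgm} are due to Devolder, Glineur and Nesterov \cite{DGN,DGNs}. For Lipschitz coupling, versions of Lemma~\ref{modellemma} appear in \cite[Lemma 2]{ST} and \cite[inequality (8)]{FG}; see also \cite{HZH}. Algorithm~\ref{alg} is a constant-weight form of the method of similar triangles \cite{GN}, written as an averaging of quadratic minorants \cite{DFR}. With an exact oracle it is, up to the choice of weight, the three-average method of Burns and Liang \cite{BL}, who track the same gap. Averaging the inner maximizers to get a dual point goes back at least to Nesterov \cite{Nes05}. The recent papers \cite{NG,PDD} treat H\"older composite terms by other methods, with bilinear and Lipschitz-smooth coupling respectively. We know of no earlier correction or alternative proof of \cite[Theorem 1]{TSAG}.

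Sect.~\ref{upper} contains the whole proof. Sect.~\ref{lower} serves only to show that the correction is unavoidable. The results are the following.
\begin{itemize}
\item The inexact model of \cite{TSAG} is obtained directly, with the same constants \eqref{Ldef} and with one assumption fewer.
\item The duality gap \eqref{gap} is reached in \eqref{correct} iterations for all $\nu\in[0,1]$.
\item For each $\nu<1$, an explicit example refutes \eqref{printed} and shows that the exponent $1/(1+\nu)$ is sharp for the nested scheme.
\end{itemize}

\section{Fast Gradient Method for Saddle Point Problems with H\"older Gradients}\label{upper}

All norms are Euclidean. The sets $Q_x\subset\mathbb R^n$ and $Q_y\subset\mathbb R^m$ are convex and compact, each has more than one point, and their diameters are at most $D$ and $R$. The function $f$ is continuous, $\mu_x$-strongly convex in $x$ and $\mu_y$-strongly concave in $y$. For some $\nu\in[0,1]$, positive $L_{xx},L_{xy},L_{yy}$, and all $x,x'\in Q_x$, $y,y'\in Q_y$,
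\begin{align}
\|\nabla_xf(x,y)-\nabla_xf(x',y)\|&\le L_{xx}\|x-x'\|^\nu,\label{Lxx}\\
\|\nabla_xf(x,y)-\nabla_xf(x,y')\|&\le L_{xy}\|y-y'\|^\nu,\label{Lxy}\\
\|\nabla_yf(x,y)-\nabla_yf(x',y)\|&\le L_{xy}\|x-x'\|^\nu,\label{Lyx}\\
\|\nabla_yf(x,y)-\nabla_yf(x,y')\|&\le L_{yy}\|y-y'\|.\label{Lyy}
\end{align}
For $\nu=0$, $\nabla_xf$ may be a fixed selection of subgradients. Condition \eqref{Lyx} is assumed in \cite{TSAG}, but this section does not use it. We write
\[
g(x)=\max_{y\in Q_y}f(x,y)=f(x,y^*(x)).
\]

\begin{lemma}\label{modellemma}
Let $u\in Q_x$ and $v\in Q_y$ satisfy $g(u)-f(u,v)\le\eta$, and put $\ell(x)=f(u,v)+\langle\nabla_xf(u,v),x-u\rangle$. Then, for all $\delta_0>0$ and $x\in Q_x$,
\begin{equation}\label{sandwich}
\ell(x)+\frac{\mu_x}{2}\|x-u\|^2\le f(x,v)\le g(x)\le\ell(x)+\frac{L(\delta_0)}{2}\|x-u\|^2+\delta_0+2\eta .
\end{equation}
\end{lemma}

\begin{proof}
The first two inequalities are strong convexity and the definition of $g$. For the third, take any $y\in Q_y$ and put $r=\|x-u\|$, $s=\|y-v\|$. Strong concavity at the midpoint of $y$ and $v$ gives
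\[
f(u,y)+f(u,v)+\frac{\mu_y}{4}s^2\le 2g(u)\le 2f(u,v)+2\eta .
\]
Integrate \eqref{Lxx} along $[u,x]$, then use this inequality and \eqref{Lxy}:
\begin{align}
f(x,y)&\le f(u,y)+\langle\nabla_xf(u,y),x-u\rangle+\frac{L_{xx}}{1+\nu}r^{1+\nu}\notag\\
&\le\ell(x)+2\eta+\Bigl[L_{xy}s^\nu r-\frac{\mu_y}{4}s^2+\frac{L_{xx}}{1+\nu}r^{1+\nu}\Bigr].\label{bracket}
\end{align}
Let $A$ and $B$ be the two summands of $\tilde L$ in \eqref{Ldef}, and let $p=\frac{2}{2-\nu}$. Then $\frac\nu2+\frac1p=1$ and $1+\nu-p=\frac{\nu-\nu^2}{2-\nu}\ge0$. The weighted AM--GM inequality and $r\le D$ give
\[
L_{xy}s^\nu r=\Bigl(\frac{\mu_ys^2}{2}\Bigr)^{\frac\nu2}(Ar^p)^{\frac1p}\le\frac{\mu_y}{4}s^2+\frac Ap r^p,
\qquad \frac{L_{xx}}{1+\nu}r^{1+\nu}\le\frac Bp r^p .
\]
So the bracket in \eqref{bracket} is at most $\tilde Lr^p/p$, whatever $y$ is. For $\nu=1$ this equals $L(\delta_0)r^2/2$. For $\nu<1$, AM--GM once more gives
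\[
\frac{\tilde L}{p}r^p=\frac{2-\nu}{2}\bigl(L(\delta_0)r^2\bigr)^{\frac1{2-\nu}}\Bigl(\frac{2\delta_0}{1-\nu}\Bigr)^{\frac{1-\nu}{2-\nu}}\le\frac{L(\delta_0)}{2}r^2+\delta_0 .
\]
It remains to maximize over $y$ in \eqref{bracket}. \qed
\end{proof}

Both loops will use the same method. Let $h$ be a function on a convex compact set $Q$ of diameter at most $d$, and let $L,\mu>0$, $\delta\ge0$. Suppose that for each $u\in Q$ an oracle returns a quadratic function $q_u$ with Hessian $\mu I$ such that
\begin{equation}\label{oracle}
q_u(x)\le h(x)\le q_u(x)+\frac L2\|x-u\|^2+\delta\qquad\forall x\in Q.
\end{equation}

\begin{algorithm}[ht]
\caption{Fast Gradient Method.}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $u^0\in Q$, constants $L,\mu$, number of steps $N$.
\STATE $\alpha=\bigl(1+\sqrt{L/\mu}\bigr)^{-1}$, \ $\psi_0=q_{u^0}$, \ $x^0=z^0=\argmin_Q\psi_0$.
\FOR{$k=1,\dots,N$}
\STATE $u^k=(1-\alpha)x^{k-1}+\alpha z^{k-1}$.
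\STATE $\psi_k=(1-\alpha)\psi_{k-1}+\alpha q_{u^k}$, \ $z^k=\argmin_Q\psi_k$.
\STATE $x^k=(1-\alpha)x^{k-1}+\alpha z^k$.
\ENDFOR
\ENSURE $x^N$.
\end{algorithmic}
\end{algorithm}

Each $\psi_k$ is a quadratic minorant of $h$ with Hessian $\mu I$. Thus a step costs one oracle call and one projection onto $Q$.

\begin{lemma}\label{fgm}
Under \eqref{oracle}, Algorithm~\ref{alg} satisfies
\[
h(x^N)-\min_Q h\le h(x^N)-\min_Q\psi_N\le\frac{Ld^2}{2}e^{-\alpha N}+\frac\delta\alpha .
\]
\end{lemma}

\begin{proof}
The first inequality holds because $\psi_N\le h$. Put $G_k=h(x^k)-\psi_k(z^k)$. Since $q_{u^k}$ is convex and lies below $h$,
\[
q_{u^k}(x^k)\le(1-\alpha)h(x^{k-1})+\alpha q_{u^k}(z^k).
\]
Next, $x^k-u^k=\alpha(z^k-z^{k-1})$ and $L\alpha^2=\mu(1-\alpha)^2\le\mu(1-\alpha)$. As $z^{k-1}$ minimizes the $\mu$-strongly convex function $\psi_{k-1}$ on $Q$,
\[
\frac L2\|x^k-u^k\|^2\le(1-\alpha)\frac\mu2\|z^k-z^{k-1}\|^2\le(1-\alpha)\bigl(\psi_{k-1}(z^k)-\psi_{k-1}(z^{k-1})\bigr).
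\]
Adding the two displays and using \eqref{oracle}, we get $G_k\le(1-\alpha)G_{k-1}+\delta$. Also $G_0\le Ld^2/2+\delta$ by \eqref{oracle}. Hence $G_N\le(1-\alpha)^NLd^2/2+\delta/\alpha$. \qed
\end{proof}

\begin{theorem}\label{thm}
Assume \eqref{Lxx}, \eqref{Lxy} and \eqref{Lyy}.
\begin{enumerate}
\item[(a)] Let $\delta_0>0$, let $u\in Q_x$ and $\tilde y\in Q_y$ satisfy $\|\tilde y-y^*(u)\|\le\widetilde\Delta$, and put $\Delta=L_{xy}\widetilde\Delta^\nu$. Then $\nabla_xf(u,\tilde y)$ gives an inexact $(\delta,L(\delta_0),\mu_x)$-model of $g$ with $\delta=D\Delta+\delta_0$. That is, for all $x\in Q_x$,
\[
\frac{\mu_x}{2}\|x-u\|^2-\delta\le g(x)-g(u)-\langle\nabla_xf(u,\tilde y),x-u\rangle\le\frac{L(\delta_0)}{2}\|x-u\|^2+\delta .
\]
\item[(b)] Given $\varepsilon>0$, write $\log_+=\max\{\log,0\}$ and put
\begin{gather*}
T=\Bigl(1+2\sqrt{L(\varepsilon)/\mu_x}\Bigr)^{\frac2{1+\nu}},\qquad \delta_0=\frac{\varepsilon}{4T},\\
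N=\Bigl\lceil T\log_+\frac{L(\delta_0)D^2}{\varepsilon}\Bigr\rceil,\qquad
K=\Bigl\lceil\Bigl(1+\sqrt{L_{yy}/\mu_y}\Bigr)\log_+\frac{L_{yy}R^2}{\delta_0}\Bigr\rceil .
\end{gather*}
Then $N$ steps of Algorithm~\ref{alg} for $g$, with $K$ steps of the same algorithm for each inner problem, yield an $\varepsilon$-solution \eqref{gap}. The error of the outer oracle is $2\delta_0\le\varepsilon/2$. The total number of iterations, initializations included, is $(N+1)(K+1)$. It is bounded by \eqref{correct}, with an absolute constant, for all $\varepsilon$ below a threshold that depends only on $\nu$, $\tilde L$, $\mu_x$, $D$ and $L_{yy}R^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Apply Lemma~\ref{modellemma} with $v=y^*(u)$ and $\eta=0$. By \eqref{Lxy}, replacing $\nabla_xf(u,v)$ with $\nabla_xf(u,\tilde y)$ changes $\ell(x)$ by at most $D\Delta$.

(b) \emph{Inner loop.} By strong concavity and \eqref{Lyy}, the function $-f(u,\cdot)$ satisfies \eqref{oracle} with $(\delta,L,\mu)=(0,L_{yy},\mu_y)$, the oracle returning its tangent quadratics with Hessian $\mu_yI$. By Lemma~\ref{fgm}, $K$ steps give a point $v(u)$ with $g(u)-f(u,v(u))\le\delta_0/2$.

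\emph{Outer loop.} Let $q_u$ be the left-hand side of \eqref{sandwich} with $v=v(u)$. By Lemma~\ref{modellemma}, $g$ satisfies \eqref{oracle} with $(\delta,L,\mu)=(2\delta_0,L(\delta_0),\mu_x)$. Since $L(\delta_0)=(4T)^{1-\nu}L(\varepsilon)$ and $T\ge1$,
\[
\frac1\alpha=1+(4T)^{\frac{1-\nu}{2}}\sqrt{L(\varepsilon)/\mu_x}\le T^{\frac{1-\nu}{2}}\Bigl(1+2\sqrt{L(\varepsilon)/\mu_x}\Bigr)=T .
\]
Put $y^0=v(u^0)$ and $y^k=(1-\alpha)y^{k-1}+\alpha v(u^k)$. We have $q_u\le f(\cdot,v(u))$ by \eqref{sandwich}, so concavity in $y$ and induction give $\psi_k\le f(\cdot,y^k)$ on $Q_x$. By Lemma~\ref{fgm},
\[
g(x^N)-\min_{x\in Q_x}f(x,y^N)\le g(x^N)-\min_{Q_x}\psi_N\le\frac{L(\delta_0)D^2}{2}e^{-N/T}+2\delta_0T\le\varepsilon .
\]
Thus $(x^N,y^N)$ is an $\varepsilon$-solution.

\emph{Count.} There are $N+1$ outer oracle calls, each with $K+1$ inner ones. We have $L_{yy}\ge\mu_y$. For small $\varepsilon$ also $L(\varepsilon)\ge\mu_x$ (if $\nu=1$, because $L_{xx}\ge\mu_x$), and so $T\le9(L(\varepsilon)/\mu_x)^{1/(1+\nu)}$. The logarithms in $N$ and $K$ exceed their counterparts in \eqref{correct} by at most $\log 2T\le\log\frac1\varepsilon+\mathcal O(1)$. For small $\varepsilon$ they are therefore at most three times as large, and \eqref{correct} follows. \qed
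\end{proof}

\section{Comparison with the Printed Estimate and Sharpness of the Exponent}\label{lower}

Up to logarithms, \eqref{printed} grows as $\varepsilon^{-\frac{1-\nu}{2}}$ and \eqref{correct} as $\varepsilon^{-\frac{1-\nu}{1+\nu}}$. We show that the second rate is the true one. The example is the classical maximum of coordinates plus a quadratic \cite[Sect.~3.2.1]{Nes04}, smoothed in the spirit of \cite{GuN}.

By an \emph{outer gradient method} we mean a method that starts at $0\in Q_x$, makes queries $\nabla_xf(u,y^*(u))$, and forms its query points and its output $\tilde x$ from earlier points and answers by linear combinations and projections onto $Q_x$. Algorithm~\ref{alg} and the other usual Euclidean forms of the Fast Gradient Method are of this kind when the inner problems are solved exactly, whatever their step sizes or restarts. Exact inner solutions meet every tolerance in \cite{TSAG}. In the example below, one projected gradient step of length $1/L_{yy}$ produces them.

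\begin{theorem}\label{thmlower}
Fix $\nu\in[0,1)$. For $n\ge2$ let $\varepsilon_n=\frac14(2n)^{-\frac{1+\nu}{1-\nu}}$. There are problems \eqref{main} satisfying \eqref{Lxx}--\eqref{Lyy}, with $\tilde L$, $\mu_x$, $D$, $L_{yy}/\mu_y$ and $L_{yy}R^2$ independent of $n$, on which every outer gradient method needs at least
\[
n=\tfrac12(4\varepsilon_n)^{-\frac{1-\nu}{1+\nu}}
\]
queries to find an $\varepsilon_n$-solution. Consequently, \eqref{correct} fails if $1/(1+\nu)$ is replaced by any smaller exponent. In particular, \eqref{printed} is false.
\end{theorem}

\begin{proof}
Put $a=(2n)^{-\frac{\nu}{1-\nu}}\le1$ and $\tau=a^2/(4n^2)$, so that $a^2=\tau^\nu$ and $\varepsilon_n=n\tau/2$. Let $Q_x$ be the unit ball of $\mathbb R^n$, let $Q_y=\{y\in\mathbb R^n_+:\sum_iy_i=1\}$, and let
\[
f(x,y)=\frac12\|x\|^2+a\langle x,y\rangle-\tau\sum_{i=1}^n iy_i-\frac\tau2\|y\|^2 .
\]

\emph{Constants.} Since $t\le2t^\nu$ on $[0,2]$, all the assumptions hold with
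\[
\mu_x=1,\quad D=L_{xx}=2,\quad L_{xy}=2a,\quad \mu_y=L_{yy}=\tau,\quad R=\sqrt{2/\tau}.
\]
(This $R$ exceeds the diameter $\sqrt2$ of $Q_y$, which only increases \eqref{printed}.) Then $L_{yy}/\mu_y=1$ and $L_{yy}R^2=2$. The relation $a^2=\tau^\nu$ gives $\tilde L=2\cdot4^{\frac{\nu}{2-\nu}}+2\cdot2^{\frac{\nu-\nu^2}{2-\nu}}$.

\emph{Each query adds at most one coordinate.} Let $E_j$ be the span of the first $j$ basis vectors $e_1,\dots,e_j$, with $E_0=\{0\}$. Take $u\in E_j\cap Q_x$ with $j<n$, and $y=y^*(u)$. If $y_i>0$ for some $i>j+1$, then
\[
\frac{\partial f}{\partial y_{j+1}}(u,y)-\frac{\partial f}{\partial y_i}(u,y)=\tau(i-j-1+y_i-y_{j+1})\ge\tau y_i>0 .
\]
Moving a little mass from coordinate $i$ to coordinate $j+1$ would increase $f$, which is impossible. So $y\in E_{j+1}$, and the answer $u+ay$ lies in $E_{j+1}$. Projection onto the ball preserves subspaces. Hence, after fewer than $n$ queries, $\tilde x\in E_{n-1}$.

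\emph{All coordinates are needed.} Let $\hat x=-\frac an(1,\dots,1)\in Q_x$. For $\tilde x\in E_{n-1}\cap Q_x$ and any $\tilde y\in Q_y$,
\[
f(\tilde x,e_n)\ge-\tau\Bigl(n+\frac12\Bigr),\qquad f(\hat x,\tilde y)\le\frac{a^2}{2n}-\frac{a^2}{n}=-2n\tau .
\]
The gap \eqref{gap} is therefore at least $(n-\frac12)\tau>\varepsilon_n$.

Finally, on these problems the expression \eqref{correct} with an exponent $\theta<\frac1{1+\nu}$ is $\mathcal O\bigl(n^{\theta(1+\nu)}\log^2n\bigr)=o(n)$. \qed
\end{proof}

\begin{remark}
Theorem~\ref{thmlower} concerns the nested scheme of \cite{TSAG}, not all saddle point algorithms. For $\nu<1/3$, however, no other handling of the second variable can restore \eqref{printed}. The last two steps of the construction work for any $a\in(0,1]$, with $\tau=a^2/(4n^2)$ and $\varepsilon=n\tau/2$. Take $a=(2n)^{-\frac{2\nu}{1-\nu}}$. The point $y^*(x)$ is the projection of $ax/\tau-(1,\dots,n)$ onto $Q_y$, so $\|y^*(x)-y^*(x')\|\le2(a\|x-x'\|/\tau)^\nu$. Hence $\nabla g(x)=x+ay^*(x)$ is $\nu$-H\"older on $Q_x$ with constant $2+2a^{1+\nu}\tau^{-\nu}=4$. The uncoupled function $F(x,t)=g(x)-t^2/2$ on $Q_x\times[-1,1]$ then satisfies \eqref{Lxx}--\eqref{Lyy} with constants independent of $n$. Any method that forms its $x$-iterates from $\nabla_xF$ as above needs $n=\frac12(4\varepsilon)^{-\frac{1-\nu}{1+3\nu}}$ queries. This is the classical rate for strongly convex minimization with a H\"older gradient, and it exceeds \eqref{printed} when $\nu<1/3$.
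\end{remark}

\section{Conclusions}

The analysis of the nested Fast Gradient Method reduces to the two-sided bound \eqref{sandwich} and the recursion $G_k\le(1-\alpha)G_{k-1}+\delta$. These give the inexact model of \cite{TSAG} and an $\varepsilon$-solution in the sense of the duality gap after \eqref{correct} iterations. For $\nu=1$ this is the estimate stated in \cite{TSAG}. For $\nu<1$ the stated estimate does not hold, and the exponent in \eqref{correct} is the best that the scheme allows.

\begin{thebibliography}{99}

\bibitem{ST} Alkousa, M.S., Gasnikov, A.V., Dvinskikh, D.M., Kovalev, D.A., Stonyakin, F.S.: Accelerated methods for saddle-point problems. Comput. Math. Math. Phys. \textbf{60}(11) (2020). arXiv:1906.03620

\bibitem{BL} Burns, M.X., Liang, J.: Accuracy certificates for convex optimization at accelerated rates via primal-dual averaging. arXiv:2604.18321 (2026)

\bibitem{DGN} Devolder, O., Glineur, F., Nesterov, Yu.: First-order methods of smooth convex optimization with inexact oracle. Math. Program. \textbf{146}, 37--75 (2014)

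\bibitem{DGNs} Devolder, O., Glineur, F., Nesterov, Yu.: First-order methods with inexact oracle: the strongly convex case. CORE Discussion Paper 2013/16 (2013)

\bibitem{DFR} Drusvyatskiy, D., Fazel, M., Roy, S.: An optimal first order method based on optimal quadratic averaging. SIAM J. Optim. \textbf{28}(1) (2018). arXiv:1604.06543

\bibitem{FG} Fomin, I., Gasnikov, A.V.: Saddle-point problems with a low-dimensional block do not need accurate inner solves. arXiv:2609.32441 (2026)

\bibitem{GN} Gasnikov, A.V., Nesterov, Yu.E.: Universal method for stochastic composite optimization problems. Comput. Math. Math. Phys. \textbf{58}(1) (2018). arXiv:1604.05275

\bibitem{GuN} Guzm\'an, C., Nemirovski, A.: On lower complexity bounds for large-scale smooth convex optimization. J. Complexity \textbf{31}(1) (2015). arXiv:1307.5001

\bibitem{HZH} Hien, L.T.K., Zhao, R., Haskell, W.B.: An inexact primal-dual smoothing framework for large-scale non-bilinear saddle point problems. arXiv:1711.03669 (2017)

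\bibitem{Nes04} Nesterov, Yu.: Introductory Lectures on Convex Optimization: A Basic Course. Kluwer, Boston (2004)

\bibitem{Nes05} Nesterov, Yu.: Smooth minimization of non-smooth functions. Math. Program. \textbf{103}, 127--152 (2005)

\bibitem{NG} Nguyen, N.T., Gasnikov, A.: Sliding methods for H\"older-smooth convex--concave minimax optimization with bilinear coupling. arXiv:2608.03846 (2026)

\bibitem{PDD} Podlipnova, I., Dorofeev, I., Dorn, Y., Nguyen, N.T., Fomin, I., Gasnikov, A.: Optimal oracle complexity of saddle-point problems with nonlinear coupling. arXiv:2612.50851

\bibitem{TSAG} Titov, A.A., Stonyakin, F.S., Alkousa, M.S., Gasnikov, A.V.: Algorithms for solving variational inequalities and saddle point problems with some generalizations of Lipschitz property for operators. arXiv:2103.00961 (2021), revised version

\end{thebibliography}
\end{document}
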